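# Sparse Density Estimation with an Unknown Multi-Affine Baseline: The Exact Hellinger Exponent

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the estimation of a density on a $d$-dimensional cube that has two unknown factors. One is a twice differentiable function of $r$ variables, bounded away from zero and infinity. The other is an arbitrary nonnegative baseline that is affine in each variable separately. This is the form of sparsity under which Liu, Lafferty and Wasserman analyze the density rodeo. For fixed $r$ and all $n$ and $d$, we bound the minimax squared Hellinger risk above and below, to within a factor of order $\log n$ of an explicit rate. The cost of the baseline passes through four regimes before uniform consistency is lost at $d\approx 5.18\log n$. The rate $n^{-4/(4+r)}$ is attainable up to logarithms if and only if $d\le\kappa_r\log n+O(\log\log n)$, for an explicit constant $\kappa_r$. The argument also gives the rate for learning the output law when an arbitrary distribution on the hypercube passes coordinatewise through a known, nondegenerate symmetric binary channel. The estimator that attains these rates is not computationally efficient.

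Keywords: density estimation, sparsity, minimax lower bounds, mixtures, soft covering

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on a $d$-dimensional cube. Liu, Lafferty and Wasserman [1] proposed the density rodeo, a greedy bandwidth selector, and analyzed it under the condition

$$f(x)\propto g(x_R)\,b(x),\qquad |R|=r,\qquad \frac{\partial^2 b}{\partial x_j^2}=0\quad (j=1,\dots,d). \tag{1}$$

None of $g$, $R$ and $b$ is given to the algorithm. The stated rate is $n^{-4/(4+r)}$ up to logarithms, as though only $r$ variables were present. The analysis carries a factor of order $(\log\log n)^{d-r}$ in the variance, so it does not tell us how large $d$ can be.

This question has been studied mainly for functions that do not depend on the irrelevant variables at all. The regression rodeo allows $d=O(\log n/\log\log n)$ [2], and Bertin and Lecué [3] reach $d$ of order $\log n$. For variable selection and integrated risk, only $\log d$ matters [4, 5]. Density estimation in growing dimension without sparsity is treated by McDonald [6]. These results do not cover (1), where the baseline may contain interactions of every order.

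We determine the minimax rate under (1) in squared Hellinger distance, the loss used in the experiments of [1]. The risk theorem of [1] concerns squared $L_2$ loss, which is comparable when densities are bounded above and below. We impose no such bound on $b$, since even a product of tilted marginals violates it in high dimensions. For fixed $r$, and for $g$ in a $C^2$ ball and bounded away from zero, the rate is

$$n^{-4/(4+r)}+\min_{0\le s\le1}n^{-s}e^{d\Lambda(s)} \tag{2}$$

up to logarithms, where

$$\Lambda(s)=\begin{cases}\log2-(1-s)\log\dfrac{2-s}{1-s}, & 0\le s\le\frac12,\\[2mm] s\log\left(1+3^{1-1/s}\right), & \frac12\le s\le1.\end{cases} \tag{3}$$

This identifies the largest dimension to which any method can extend the $r$-dimensional rate in Hellinger loss.

A baseline in (1) is a mixture of $2^d$ product densities, a representation familiar from Farlie–Gumbel–Morgenstern copulas [7]. Rates for Gaussian mixtures are nearly parametric in fixed dimension [8, 9], and can be characterized through metric entropy [10]. Li and Barron [11] obtain rates close to $n^{-1/2}$ for general mixtures, with a constant that depends on the mixing law. In our problem $d$ is proportional to $\log n$, and such constants determine the exponent. Population recovery [12] uses related mixtures but estimates individual mixing weights.

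The closest earlier work is on soft covering, the approximation of a channel's output law by a mixture with few components. The threshold for this is the channel capacity [13]. Exponential bounds are given by Hayashi [14], and exact exponents for random codebooks in [15, 16]. The first branch of (3) is the function that appears in [16] and in Arimoto's strong converse [17], and our consistency threshold is the one that [13] suggests. The exact exponents just cited concern a fixed input law and a fixed method of approximation. A minimax result has to cover every mixing law and every estimator, and the second branch of (3) shows that the answer then changes. We know of no earlier determination of the full minimax exponent for these families.

Section 2 describes the model and the estimator, and Section 3 the least favorable baselines. Section 4 extends the setting to other mixtures, and Section 5 works out examples. The results are stated in Section 6 and discussed in Section 7. Most proofs are in the appendix.

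## 2 The Baseline as a Mixture

### 2.1 The Model

We work on $[-1,1]^d$. Let $\nu$ be the uniform probability measure on $[-1,1]$, and take densities with respect to $\mu=\nu^{\otimes d}$. For a vertex $v\in\{-1,1\}^d$ and a probability distribution $\pi$ on the vertices, put

$$w_v(x)=\prod_{j=1}^d(1+v_jx_j),\qquad b_\pi=\sum_v\pi(v)w_v. \tag{4}$$

A density $b$ that is affine in each variable equals $b_\pi$ with $\pi(v)=2^{-d}b(v)$. So the normalized baselines in (1) form the class $\mathcal B_d$ of all mixtures (4). The uniform $\pi$ gives $b_\pi=1$.

We write $w=w_{(1,\dots,1)}$ and $x^S=\prod_{j\in S}x_j$, and we use $\circ$ for the coordinatewise product. The loss and the minimax risk are

$$H^2(f,f')=\int\left(\sqrt f-\sqrt{f'}\right)^2d\mu,\qquad \mathcal R_n(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbf E_fH^2(\widehat f,f).$$

### 2.2 The Rate

Define

$$\eta=\int y^2\,d\nu(y),\qquad \phi(p)=\log\int(1+y)^p\,d\nu(y),\qquad u_0=\phi'(1),$$

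and

$$\Lambda(s)=\begin{cases}(1-s)\,\phi\left(\frac1{1-s}\right), & 0\le s\le\frac12,\\ s\log\left(1+\eta^{1/s-1}\right), & \frac12\le s\le1,\end{cases}\qquad\quad \Psi=\Psi_{n,d}=\min_{0\le s\le1}n^{-s}e^{d\Lambda(s)}. \tag{5}$$

The branches agree at $s=1/2$ because $\phi(2)=\log(1+\eta)$. For uniform $\nu$ we have $\eta=1/3$, $\phi(p)=\log(2^p/(p+1))$ and $u_0=\log2-1/2$, which gives (3).

### 2.3 The Estimator

The estimator in Figure 1 searches over mixtures with about $n\Psi$ components. If $\Psi=1$, it simply returns the density $1$. The class $\mathcal G$ of nonparametric factors is specified in Section 6.

> 1. Set $K=\lceil n\Psi\rceil$. Let $\mathcal B^0$ contain the mixtures (4) that have at most $4K$ components and weights that are multiples of $1/(4Kn)$.
> 2. Let $\mathcal G^0\subset\mathcal G$ be a smallest $n^{-2/(4+r)}$-net of $\mathcal G$ in the supremum norm.
> 3. Let $\mathcal S$ contain the densities proportional to $g(x_R)b(x)$, for $g\in\mathcal G^0$, $b\in\mathcal B^0$ and $|R|=r$.
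> 4. Select $\widehat f\in\mathcal S$ by Birgé's robust tests [18].

Figure 1: The sparse mixture estimator.

The last step has the following guarantee [18]. There is an absolute constant $C$ such that, for every finite set $\mathcal S$ of densities and every density $f$,

$$\mathbf E_fH^2(\widehat f,f)\le C\left(\min_{f'\in\mathcal S}H^2(f,f')+\frac{1+\log|\mathcal S|}{n}\right). \tag{6}$$

We have to show that $4K$ components suffice for every $\pi$. When the minimum in (5) is at $s\le1/2$, we sample the components at random. When it is at $s>1/2$, we delete components by moving $\pi$ in directions that hardly change $b_\pi$.

To describe those directions, let $V\sim\pi$, and given $V$ let $X$ have density $w_V$. Define an operator on $L_2(\pi)$ by $G_\pi h=\mathbf E[\mathbf E[h(V)\mid X]\mid V]$. It is self-adjoint, fixes the constants, and has eigenvalues $1=\lambda_1(\pi)\ge\lambda_2(\pi)\ge\dots\ge0$. Its quadratic form is

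$$\langle h,G_\pi h\rangle=\mathbf E\left(\mathbf E[h(V)\mid X]\right)^2=\int\frac{\left(\sum_v\pi(v)h(v)w_v\right)^2}{b_\pi}\,d\mu. \tag{7}$$

Here and below, such integrands are set to zero where $b_\pi=0$. Lemmas 1 and 2 show that the uniform $\pi$ is extremal for the quantities that control the two methods.

## 3 The Least Favorable Baselines

For the lower bound we draw vertices $v^1,\dots,v^K$ at random and vary their weights:

$$b^\theta=\frac1K\sum_{i=1}^K\left[\left(\tfrac12+\theta_i\right)w_{v^i}+\left(\tfrac12-\theta_i\right)\right],\qquad \theta\in\left[-\tfrac14,\tfrac14\right]^K. \tag{8}$$

These densities lie in $\mathcal B_d$. The components overlap heavily, so we must rule out cancellation between changes in different weights. We do this with a function that responds to one component and little to the others.

For a bounded function $\xi$ on the cube, put $\widetilde\xi(v)=\int\xi w_v\,d\mu$. Given $\omega,m>0$, call $\xi$ an *$(\omega,m)$-probe* if

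$$\int\xi w\,d\mu=\omega,\qquad \int\xi^2w\,d\mu\le\omega,\qquad \int\xi^2d\mu\le\frac1m,\qquad 2^{-d}\sum_v\widetilde\xi(v)^2\le\frac\omega m. \tag{9}$$

A probe forces a risk of order at least $\omega$ at sample sizes up to $m$. Indicators of upper level sets of $w$ are probes, and they match the first branch of $\Lambda$. Normalized elementary symmetric polynomials are probes, and they match the second. The two families leave a range of sample sizes uncovered. We fill it by using one kind of probe on some of the coordinates and the other kind on the rest.

## 4 Extensions

The analysis of $\mathcal B_d$ does not require $\nu$ to be uniform. For any symmetric probability measure $\nu$ on $[-1,1]$, formula (4) defines densities with respect to $\nu^{\otimes d}$, and the definitions (5) and (7)–(9) still make sense.

The class $\mathcal B_d$ then consists of the output laws of $d$ independent uses of a symmetric binary channel, with an arbitrary joint law for the inputs. Every such channel takes this form after reduction to its likelihood ratio, and $u_0$ is its capacity. Two cases are of separate interest.

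- If $\nu$ is uniform on $\{-\rho,\rho\}$, the data are binary vectors from an arbitrary law, with each bit flipped independently with probability $(1-\rho)/2$.
- If $\nu$ is the law of $\tanh(aZ)$, where $Z\sim\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$, the model is equivalent to the family of all Gaussian mixtures with identity covariance and means in $\{-a,a\}^d$.

## 5 Examples

The calculations for this section are in Appendix A. Logarithms are natural.

**Example 1** (The four regimes). Let $\nu$ be uniform and put $\kappa=d/\log n$. The form of $\Psi$ changes when $1/\kappa$ passes through

$$\log2+\tfrac12\log3,\qquad \log4-\tfrac12\log3,\qquad \log3-\tfrac23,\qquad \log2-\tfrac12.$$

In the table, $\mathrm{Ent}$ is the binary entropy and the endpoints are rounded.

| Range of $\kappa$ | $\Psi_{n,d}$ |
|---|---|
| $0$ to $0.805$ | $2^d/n$ |
| $0.805$ to $1.195$ | $3^{-\tau d}$, where $\tau\in[\frac14,\frac12]$ solves $\mathrm{Ent}(\tau)+\tau\log3=1/\kappa$ |
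| $1.195$ to $2.315$ | $\sqrt{(4/3)^d/n}$ |
| $2.315$ to $5.177$ | $\min_{1\le p\le2}2^d(p+1)^{-d/p}\,n^{-(p-1)/p}$ |
| above $5.177$ | $1$ |

Counting parameters gives the right answer only in the first row. Polynomial rates persist until the baseline has about $n^{3.59}$ parameters.

**Example 2** (The number of irrelevant variables). The constant $\kappa_r$ is the value of $\kappa$ at which the table gives $n^{-4/(4+r)}$. In particular,

$$\kappa_r=\frac{r}{(r+4)\log2}\quad(1\le r\le5),\qquad \kappa_r=\frac{r-4}{(r+4)\log(4/3)}\quad(9\le r\le19).$$

Thus $\kappa_1\approx0.29$, $\kappa_5\approx0.80$ and $\kappa_{10}\approx1.49$. The second row applies for $6\le r\le8$ and the fourth for $r\ge20$, so every regime decides the threshold for some $r$.

**Example 3** (Noisy binary data). Suppose that each bit is flipped with probability $1/4$. For $1.29\le d/\log n\le2.71$, the minimax squared Hellinger risk for the law of the noisy vector is $\sqrt{(5/4)^d/n}$ up to logarithms. Uniform consistency is lost at $d\approx7.64\log n$.

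## 6 Asymptotic Properties

We use the following assumptions.

**Assumption 1 (A1)** *Channel assumption: $\nu$ is a fixed, known, symmetric probability measure on $[-1,1]$ with $0<\eta<1$.*

**Assumption 2 (A2)** *Sparsity assumption: $\nu$ is uniform, and $r\ge1$ and $L>1$ are fixed and known. The class $\mathcal G$ consists of the $C^2$ functions $g$ on $[-1,1]^r$ with $1/L\le g\le L$ whose first and second partial derivatives are bounded in absolute value by $L$. For $d>r$, the class $\mathcal F_{d,r}$ consists of the densities proportional to $g(x_R)b(x)$, with $g\in\mathcal G$, $|R|=r$ and $b\in\mathcal B_d$.*

Throughout, $n\ge2$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\nu$ and, under A2, on $r$ and $L$. The notation $\widetilde O$ hides a fixed power of $\log n$. All five lemmas assume A1.

**Lemma 1** *For every $\pi$ and $1<p\le2$,*

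$$\int b_\pi^{1-p}\sum_v\pi(v)w_v^p\,d\mu\le e^{d\phi(p)}.$$

**Lemma 2** *For $0\le k\le d$, let $N_k=\sum_{j\le k}\binom dj$ and $T_k=\sum_{j>k}\binom dj\eta^j$. For every $\pi$,*

$$\sum_{i>N_k}\lambda_i(\pi)\le T_k.$$

Both bounds are equalities for the uniform $\pi$. The functional in Lemma 1 is studied in [14], and for $p=2$ it is the constant of [11]. We give a direct proof of the bound that we need.

**Lemma 3** *Suppose that $\Psi<1$. The set $\mathcal B^0$ of Figure 1 satisfies*

$$\log|\mathcal B^0|\le Cn\Psi\log n,\qquad \sup_{b\in\mathcal B_d}\min_{b'\in\mathcal B^0}H^2(b,b')\le C\Psi.$$

**Lemma 4** *If an $(\omega,m)$-probe exists in dimension $d\ge1$, then $\mathcal R_n(\mathcal B_d)\ge c\,\omega\min(1,m/n)$.*

**Lemma 5** *Let $u_3=\log2+\frac12\log(1/\eta)$. For each $u\in[u_0,u_3]$ there is $s\in[0,1]$ such that every dimension $d\ge1$ admits an $(\omega,m)$-probe with*

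$$\omega\ge c\,d^{-1/2}e^{-d(su-\Lambda(s))},\qquad m\ge c\,d^{-1/2}e^{du}. \tag{10}$$

*For $u=u_3$ one can take $s=1$. Every dimension also admits a probe with $\omega\ge c$ and $m=e^{du_0}$.*

**Theorem 1** *Under* A1, *for all $n\ge2$ and $d\ge1$,*

$$\frac{c\,\Psi_{n,d}}{\log n}\le\mathcal R_n(\mathcal B_d)\le C\,\Psi_{n,d}\log n.$$

*If $d\ge(\log n)/u_0$, then $\mathcal R_n(\mathcal B_d)\ge c$.*

**Theorem 2** *Assume* A2 *and put $\alpha=4/(4+r)$. For all $n\ge2$ and $d>r$,*

$$c\left(n^{-\alpha}+\frac{\Psi_{n,d}}{\log n}\right)\le\mathcal R_n(\mathcal F_{d,r})\le C\left(n^{-\alpha}+\Psi_{n,d}\log n\right). \tag{11}$$

*Consequently, along a sequence $d=d_n>r$, we have $\mathcal R_n(\mathcal F_{d,r})=\widetilde O(n^{-\alpha})$ if and only if*

$$d\le\kappa_r\log n+O(\log\log n),\qquad \kappa_r=\max_{\alpha\le s\le1}\frac{s-\alpha}{\Lambda(s)}. \tag{12}$$

Proof: Taking $b=1$ leaves $r$-dimensional density estimation over a $C^2$ ball. Its minimax squared Hellinger risk is at least $cn^{-\alpha}$ [19]. Taking $g=1$ gives $\mathcal B_d\subset\mathcal F_{d,r}$, so Theorem 1 supplies the other term of the lower bound.

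For the upper bound we may assume $\Psi<1$. Then $d\le C\log n$ and $\Psi\ge1/n$, by (13) below. For $g,g'\in\mathcal G$ acting on the same set $R$, and $b,b'\in\mathcal B_d$,

$$\left\|\sqrt{gb}-\sqrt{g'b'}\right\|_2\le\sqrt L\left(H(b,b')+\|g-g'\|_\infty\right).$$

Both square roots have norm at least $L^{-1/2}$, so normalizing them multiplies this bound by at most $2\sqrt L$. By Lemma 3, every $f\in\mathcal F_{d,r}$ is therefore within squared distance $C(\Psi+n^{-\alpha})$ of $\mathcal S$.

A smallest $\epsilon$-net of a $C^2$ ball in $r$ variables has log cardinality at most $C\epsilon^{-r/2}$ [20]. Hence

$$\log|\mathcal S|\le r\log d+Cn^{1-\alpha}+Cn\Psi\log n,$$

and (6) gives the upper bound in (11).

By (11), the risk is $\widetilde O(n^{-\alpha})$ exactly when there are $s=s_n\in[0,1]$ with

$$d\Lambda(s)\le(s-\alpha)\log n+O(\log\log n).$$

If (12) holds, this is satisfied by the maximizer in (12). Conversely, since $\Lambda\ge0$, the inequality forces $s\ge\alpha/2$ for large $n$. Then $\Lambda(s)\ge u_0\alpha/2$ by (13), and dividing by $\Lambda(s)$ gives (12). ■

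The term $\Psi/\log n$ in the lower bound remains if $g$ and $R$ are known. To see this, use (8) on the coordinates outside $R$, and note that $\Psi_{n,d-r}\ge2^{-r}\Psi_{n,d}$. One may take $g$ strongly convex, so the curvature assumption of [1] does not remove this term.

## 7 Conclusions

Under condition (1), with $r$ fixed and $g$ as in A2, the $r$-dimensional Hellinger rate extends to about $\kappa_r\log n$ variables and no further. Beyond that point the unknown baseline determines the rate, and (5) gives its exponent. The proof combines two extremal properties of the uniform mixing law with one family of least favorable baselines.

A gap of order $\log^2 n$ remains between our bounds, and we have not treated $L_2$ or pointwise loss. The main open question is computational. Whenever $\Psi<1$, the number $2^d$ of components is polynomial in $n$, so maximum likelihood over $\mathcal B_d$ is a convex program of polynomial size. We do not know whether it attains the rate $\Psi$.

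## A Derivation of the Rate Function

The function $\phi$ is convex with $\phi(1)=0$, and $u_0=\int(1+y)\log(1+y)\,d\nu$ lies in $(0,\log2]$. On the first branch of (5), $\Lambda(s)/s=\phi(p)/(p-1)\ge u_0$, where $p=1/(1-s)$. On the second, $\Lambda(s)/s\ge\log(1+\eta)=\phi(2)\ge u_0$. Both branches are at most $\log2$. Hence

$$u_0s\le\Lambda(s)\le\log2,\qquad \frac1n\le\Psi\le1,\qquad \Psi<1\ \Longrightarrow\ d<\frac{\log n}{u_0}. \tag{13}$$

We next define a continuous curve of triples $(s,u,\zeta)$, all satisfying

$$\zeta=su-\Lambda(s). \tag{14}$$

*First piece.* For $p$ from $1$ to $2$, put

$$s=1-1/p,\qquad u=p\phi'(p)-\phi(p),\qquad \zeta=(p-1)\phi'(p)-\phi(p). \tag{15}$$

Then (14) holds because $\Lambda(s)=\phi(p)/p$. This piece starts at $u=u_0$. Call its last value $u_1$.

*Last piece.* For $q$ from $1$ down to $0$, put $\tau=\eta^q/(1+\eta^q)$ and

$$s=1/(1+q),\qquad \zeta=\tau\log(1/\eta),\qquad u=\mathrm{Ent}(\tau)+\zeta. \tag{16}$$

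Then (14) holds because $\mathrm{Ent}(\tau)=\log(1+\eta^q)+q\zeta$. This piece ends at $s=1$, $u=u_3$. Call its first value $u_2$.

*Middle piece.* Join the end of the first piece to the start of the last by a line segment. Both endpoints have $s=1/2$, so (14) holds along it.

By continuity, $u$ takes every value in $[u_0,u_3]$ on this curve.

For the examples, note that each branch of $\Lambda$ is the perspective of a convex function, and that $\Lambda'(s)=u$ in (15) and (16). For uniform $\nu$,

$$u_1=\log3-\tfrac23<u_2=\log4-\tfrac12\log3.$$

So $\Lambda$ is convex, with a corner at $1/2$. Matching its slope to $(\log n)/d$ gives the table in Example 1. In Example 3 the same argument applies with $u_0\approx0.1308$, $u_1\approx0.3681$ and $u_2\approx0.7777$.

## B Proofs

**Proof of Lemma 1.** Under $\mu$, write $x=\rho\circ\sigma$, where $\rho_j=|x_j|$ and $\sigma$ is an independent uniform vector of signs. Let $a(t)=\frac12[(1+t)^p+(1-t)^p]$. The mean of $a(\rho_j)$ is $e^{\phi(p)}$. It therefore suffices to show that, for fixed $\rho$, the average of the integrand over $\sigma$ is at most $\prod_ja(\rho_j)$.

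The integrand is at most $b_\pi\max_{\pi(v)>0}\pi(v)^{1-p}$, so it is continuous even where $b_\pi$ vanishes. We may thus assume $0<\rho_j<1$. Put $\rho_j'=\tanh(p\operatorname{artanh}\rho_j)\in[\rho_j,1)$, so that

$$(1\pm\rho_j)^p=a(\rho_j)(1\pm\rho_j').$$

The functions $B(\sigma)=b_\pi(\rho\circ\sigma)$ and $B'(\sigma)=b_\pi(\rho'\circ\sigma)$ are positive with mean one. Writing $\mathbf E$ for the average over $\sigma$, we must show that $\mathbf E[B'B^{1-p}]\le1$.

Let $T$ be the noise operator that multiplies $\sigma^S$ by $\prod_{j\in S}\rho_j/\rho_j'$. It is symmetric with nonnegative entries, and $TB'=B$. It fixes the constants and has nonnegative eigenvalues, so $\mathbf E[h\,Th]\ge(\mathbf Eh)^2$ for all $h$.

Put $D=B'/B$. The symmetric nonnegative matrix $D^{1/2}TD^{1/2}$ fixes the strictly positive vector $D^{1/2}B$. By the Perron–Frobenius theorem, its largest eigenvalue is $1$. Testing it on the vector $D^{1/2}$ gives

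$$(\mathbf ED)^2\le\mathbf E[D\,TD]\le\mathbf ED.$$

Hence $\mathbf ED\le1$. By Hölder's inequality,

$$\mathbf E[B'B^{1-p}]=\mathbf E\left[D^{p-1}(B')^{2-p}\right]\le(\mathbf ED)^{p-1}(\mathbf EB')^{2-p}\le1.\qquad\blacksquare$$

**Proof of Lemma 2.** We first compare the observation $X$ with an erased copy of $V$. This comparison is known [21, 22, 23], and we include its short proof. In this proof, subscripts on $X$ denote coordinates. Let $Z_j=V_j$ with probability $\eta$ and $Z_j=0$ otherwise, with the erasures independent of each other and of $(V,X)$.

Suppose first that $d=1$ and $\mathbf EV=\beta\in(-1,1)$. Then $\mathbf E[V\mid X=y]-\beta=(1-\beta^2)y/(1+\beta y)$. By the symmetry of $\nu$,

$$\operatorname{Var}\mathbf E[V\mid X]=(1-\beta^2)^2\int\frac{y^2\,d\nu(y)}{1-\beta^2y^2}\le\eta(1-\beta^2)=\operatorname{Var}\mathbf E[V\mid Z]. \tag{17}$$

Both variances vanish if $|\beta|=1$.

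For general $d$, fix $j$ and let $O=(Z_1,\dots,Z_{j-1},X_{j+1},\dots,X_d)$. Write $\mathbf E[h(V)\mid O,V_j]=A_0(O)+A_1(O)V_j$. Given $(O,V_j)$, each of $X_j$ and $Z_j$ is independent of $V$. Thus

$$\mathbf E[h(V)\mid O,X_j]=A_0(O)+A_1(O)\,\mathbf E[V_j\mid O,X_j],$$

and likewise with $Z_j$ in place of $X_j$. Conditionally on $O$, the two expressions have the same mean, and (17) compares their variances. So replacing $X_j$ by $Z_j$ cannot decrease the second moment. Doing this for $j=1,\dots,d$ and using (7) gives

$$G_\pi\preceq\sum_S\eta^{|S|}(1-\eta)^{d-|S|}P_S, \tag{18}$$

where $P_S$ is the orthogonal projection in $L_2(\pi)$ onto the functions of $v_S$.

Let $\Pi$ project onto the orthogonal complement of the polynomials of degree at most $k$. The range of $P_S$ is spanned by $\{v^U:U\subseteq S\}$. Choose an orthonormal basis $(e_i)$ of this range that begins with a basis for the span of those $v^U$ with $|U|\le k$. The projection $\Pi$ annihilates these first vectors, so

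$$\operatorname{tr}(\Pi P_S\Pi)=\sum_i\|\Pi e_i\|^2\le\#\{U\subseteq S:|U|>k\}.$$

In (18), the sets $S$ that contain a given $U$ have total weight $\eta^{|U|}$. Therefore $\operatorname{tr}(\Pi G_\pi\Pi)\le T_k$. The range of $\Pi$ has codimension at most $N_k$, and the lemma follows from eigenvalue interlacing. ■

**Proof of Lemma 3.** Let $s$ attain the minimum in (5). Since $\Psi<1$, we have $s>0$. We first approximate an arbitrary $b_\pi$ by a mixture with at most $4K$ components.

*Case $s\le1/2$.* This is the usual soft covering argument, combined with Lemma 1. Put $p=1/(1-s)$, so that $e^{d\phi(p)}=n^{p-1}\Psi^p$. Draw $V^1,\dots,V^K$ independently from $\pi$ and let $\bar b=K^{-1}\sum_iw_{V^i}$.

The von Bahr–Esseen inequality [24] states that $\mathbf E|\sum Y_i|^p\le2\sum\mathbf E|Y_i|^p$ for independent centered variables and $1\le p\le2$. Also $\mathbf E|w_V-b_\pi|^p\le\mathbf Ew_V^p+b_\pi^p\le2\mathbf Ew_V^p$. So at each point,

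$$\mathbf E|\bar b-b_\pi|^p\le4K^{1-p}\sum_v\pi(v)w_v^p.$$

Now $(\sqrt t-1)^2\le\min(|t-1|,|t-1|^2)\le|t-1|^p$ for $t\ge0$, and $\bar b$ vanishes wherever $b_\pi$ does. Lemma 1 gives

$$\mathbf EH^2(\bar b,b_\pi)\le\int b_\pi^{1-p}\,\mathbf E|\bar b-b_\pi|^p\,d\mu\le4K^{1-p}e^{d\phi(p)}\le4\Psi.$$

Some realization of $\bar b$ satisfies this bound.

*Case $s>1/2$.* Put $q=1/s-1\in[0,1)$, so that $(1+\eta^q)^d=n\Psi^{1+q}$. Let $k\le d$ be the largest integer with $\eta^k\ge\Psi$. Then

$$N_k\le\Psi^{-q}(1+\eta^q)^d\le K,\qquad T_k\le\Psi^{1-q}(1+\eta^q)^d\le K\Psi.$$

We reduce the support by a rounding step in the style of Beck and Fiala [25]. Suppose that $\pi$ has $\ell>4K$ support points. Take an ordered orthonormal eigenbasis of $G_\pi$ beginning with the constant function, and let $E$ be spanned by the vectors with index above $\ell/2$. Then $\dim E\ge\ell/2$, and each function in $E$ has mean zero under $\pi$. By Lemma 2, the eigenvalues on $E$ are at most $T_k/(\ell/2-N_k)\le4T_k/\ell$.

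Let $h$ be an extreme point of the polytope $\{h\in E:\|h\|_\infty\le1\}$. At least $\dim E$ of its values are $\pm1$. After changing its sign if necessary, at least $\ell/4$ of them are $-1$. So $\pi'=(1+h)\pi$ is a probability distribution with at most $3\ell/4$ support points. By (7),

$$H^2(b_{\pi'},b_\pi)\le\int\frac{(b_{\pi'}-b_\pi)^2}{b_\pi}\,d\mu=\langle h,G_\pi h\rangle\le\frac{4T_k}{\ell}.$$

Lemma 2 holds for every mixing law, so we can repeat this step until at most $4K$ points remain. Summing backwards from the last step, the total Hellinger distance is at most

$$\sqrt{T_k/K}\,\sum_{j\ge0}(3/4)^{j/2}\le8\sqrt\Psi.$$

*Discretization.* In either case, round each weight up or down to a multiple of $1/(4Kn)$, keeping the sum equal to one. This changes the density by at most $1/n\le\Psi$ in $L_1$, and hence in $H^2$. The result lies in $\mathcal B^0$.

Finally, $|\mathcal B^0|\le\left(2^d(4Kn+1)\right)^{4K}$. By (13), $K\le\min(n,2n\Psi)$ and $d\le C\log n$. This gives the bound on $\log|\mathcal B^0|$. ■

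**Proof of Lemma 4.** Fix any vertices $v^1,\dots,v^K$ in (8) and define the $K\times K$ matrix

$$\Gamma_{ij}=\frac1{K^2}\int\frac{(w_{v^i}-1)(w_{v^j}-1)}{b^0}\,d\mu.$$

Since $\frac12b^0\le b^\theta\le\frac32b^0$, we have

$$H^2(b^\theta,b^{\theta'})\ge\tfrac16(\theta-\theta')^T\Gamma(\theta-\theta').$$

For the same reason, the Fisher information of the sample satisfies $\mathcal I_n(\theta)\preceq2n\Gamma$.

Give the coordinates of $\theta$ independent priors with a fixed smooth density on $[-\frac14,\frac14]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The model is smooth with bounded scores. The matrix van Trees inequality [26] therefore applies, and states that every estimator $\widehat\theta$ satisfies

$$\mathbf E(\widehat\theta-\theta)(\widehat\theta-\theta)^T\succeq\left(\mathbf E\,\mathcal I_n(\theta)+I_0I\right)^{-1}.$$

Replacing a density estimator by a nearest member of the family (8) multiplies its squared Hellinger error by at most four. Hence

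$$\mathcal R_n(\mathcal B_d)\ge\frac1{24}\sum_{i=1}^K\frac{\gamma_i}{2n\gamma_i+I_0}\ge c\sum_{i=1}^K\min(\gamma_i,1/n), \tag{19}$$

where the $\gamma_i$ are the eigenvalues of $\Gamma$.

If $m\omega<64$, take $K=1$ and $v^1=(1,\dots,1)$. By the Cauchy–Schwarz inequality,

$$\Gamma\ge\left(\int|w-1|\,d\mu\right)^2\ge\left(\int x_1(w-1)\,d\mu\right)^2=\eta^2.$$

So (19) is at least $c/n\ge c\,\omega m/(64n)$, as required.

Otherwise take $K=\lfloor m\omega/64\rfloor\ge1$ and draw the vertices independently and uniformly. Let $\xi$ be the probe, put $\xi_i(x)=\xi(v^i\circ x)$, and define

$$M_{ij}=\int\xi_i(w_{v^j}-1)\,d\mu,\qquad Q_{ij}=\int\xi_i\xi_j\,b^0\,d\mu.$$

Let $\bar\xi=\int\xi\,d\mu$, which is also the average of $\widetilde\xi$ over the vertices. By symmetry, $M_{ij}=\widetilde\xi(v^i\circ v^j)-\bar\xi$. Thus the diagonal entries of $M-\omega I$ equal $-\bar\xi$, and each other entry is a centered copy of $\widetilde\xi$ at a uniform vertex. By (9), every entry has second moment at most $\omega/m$, so

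$$\mathbf E\|M-\omega I\|_F^2\le K^2\omega/m\le K\omega^2/64.$$

For $j\ne i$, the function $w_{v^j}$ is independent of $\xi_i$ and has mean $1$ at each point. Using (9) again,

$$\mathbf E\operatorname{tr}Q\le K\left(\frac1m+\frac\omega{2K}\right)\le\omega.$$

We can therefore fix vertices for which $\|M-\omega I\|_F^2\le K\omega^2/32$ and $\operatorname{tr}Q\le2\omega$.

At most $K/8$ singular values of $M-\omega I$ exceed $\omega/2$, and at most $K/4$ eigenvalues of $Q$ exceed $8\omega/K$. So there is a subspace of dimension at least $K/2$ on which

$$z^TMz\ge\frac\omega2|z|^2,\qquad z^TQz\le\frac{8\omega}K|z|^2.$$

The Cauchy–Schwarz inequality gives $(z^TMz)^2\le K^2(z^TQz)(z^T\Gamma z)$. On this subspace, then, $z^T\Gamma z\ge\omega|z|^2/(32K)$. It follows that at least $K/2$ of the $\gamma_i$ are at least $\omega/(32K)$. Now (19) yields

$$\mathcal R_n(\mathcal B_d)\ge c\min(\omega,K/n),$$

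and $K\ge m\omega/128$ completes the proof. ■

**Proof of Lemma 5.** For each triple $(s,u,\zeta)$ on the curve of Appendix A and each $d\ge0$, we construct a probe with

$$\omega\ge c(d+1)^{-1/2}e^{-d\zeta},\qquad m\ge c(d+1)^{-1/2}e^{du}. \tag{20}$$

By (14), this proves (10). The constant function $1$ is a $(1,1)$-probe, and $u$ and $\zeta$ are bounded on the curve. So we may disregard any bounded range of $d$.

*First piece.* Let $A=\{\log w\ge d\phi'(p)\}$, $\xi=\mathbf 1_A$ and $\omega=\int_Aw\,d\mu$. Markov's inequality for $w^p$ gives $\mu(A)\le e^{-du}$, with $u$ as in (15).

For each vertex $v$, the set $v\circ A$ has the same measure as $A$. Since $A$ is an upper level set of $w$,

$$0\le\widetilde\xi(v)=\int_{v\circ A}w\,d\mu\le\omega.$$

The average of $\widetilde\xi$ is $\mu(A)$, so the average of $\widetilde\xi^2$ is at most $\omega\mu(A)$. Thus (9) holds with $m=e^{du}$.

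To bound $\omega$, let $\mathbf P_p$ have density $w^pe^{-d\phi(p)}$ and put $Y=\log w-d\phi'(p)$. Then

$$\omega=e^{-d\zeta}\,\mathbf E_p\left[e^{-(p-1)Y}\mathbf 1\{Y\ge0\}\right].$$

Under $\mathbf P_p$, the variable $Y$ is a sum of $d$ independent, identically distributed, centered terms. Their third absolute moments are bounded uniformly in $p\in[1,2]$, because $t^p|\log t|^3$ is bounded on $(0,2]$. Their variance $\phi''(p)$ is continuous, and it is positive because $0<\eta<1$.

By the Berry–Esseen theorem, there are constants $y_0$ and $d_0$ such that $\mathbf P_p(0\le Y\le y_0)\ge d^{-1/2}$ for all $d\ge d_0$ and $p\in[1,2]$. This proves (20) on the first piece.

When $p=1$, we have $m=e^{du_0}$ and $\omega=\mathbf P_1(Y\ge0)$. This probability is positive for every $d$ and tends to $1/2$, which proves the last assertion of the lemma.

*Last piece.* With $\tau$ as in (16), put $k=\lfloor\tau d\rfloor$ and

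$$\xi(x)=\binom dk^{-1}\sum_{|S|=k}x^S,\qquad \omega=\eta^k,\qquad m=\eta^{-k}\binom dk.$$

We have $\int x^Sw_v\,d\mu=\eta^{|S|}v^S$. By orthogonality of the monomials, the first, third and fourth conditions in (9) hold with equality. The second holds because

$$\int x^Sx^{S'}w\,d\mu=\eta^{|S\cup S'|}\le\eta^k\qquad(|S|=|S'|=k).$$

Stirling's formula gives (20), uniformly for $\eta/(1+\eta)\le\tau\le1/2$.

*Middle piece.* Each of the four expressions in (9) is multiplicative over disjoint sets of coordinates. So the product of an $(\omega_1,m_1)$-probe in $d_1$ variables and an $(\omega_2,m_2)$-probe in $d_2$ other variables is an $(\omega_1\omega_2,m_1m_2)$-probe.

Consider the point of the segment that puts weight $t$ on its first endpoint. Use the level set probe with $p=2$ on $\lfloor td\rfloor$ coordinates, and the polynomial probe with $q=1$ on the rest. The first loses a factor of order $\sqrt{d+1}$ only in $\omega$, and the second only in $m$. Rounding $td$ costs a constant. The product therefore satisfies (20). ■

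**Proof of Theorem 1.** The upper bound is trivial if $\Psi=1$, since $H^2\le2$. Otherwise it follows from Lemma 3 and (6) with $\mathcal S=\mathcal B^0$.

For the lower bound, put $u=(\log n)/d$.

If $u\le u_0$, Lemma 5 provides a probe with $\omega\ge c$ and $m\ge n$. Lemma 4 then gives $\mathcal R_n(\mathcal B_d)\ge c$.

If $u_0<u\le u_3$, then $e^{du}=n$, and Lemmas 4 and 5 give

$$\mathcal R_n(\mathcal B_d)\ge\frac cd\,n^{-s}e^{d\Lambda(s)}\ge\frac{c\Psi}d.$$

If $u>u_3$, use the probe for $u_3$, which has $s=1$. It gives

$$\mathcal R_n(\mathcal B_d)\ge\frac cd\,e^{-d(u_3-\Lambda(1))}\,\frac{e^{du_3}}n=\frac{c\,e^{d\Lambda(1)}}{dn}\ge\frac{c\Psi}d.$$

In the last two cases $d<(\log n)/u_0$, and the theorem follows. ■
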